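# Chi-squared tests of uniformity for ambiguous rotations with the fewest degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orientations of an object with finite symmetry group $K$ form the space $SO(p)/K$. For $p=3$, Arnold, Jupp and Schaeben tested uniformity by embedding this space in a space of tensors and taking the squared length of the sample mean. We show that, for every $p\ge3$ and every finite $K$, the embedding can be chosen so that it is isometric and the statistic has a chi-squared limit. For $p=3$ the least possible number of degrees of freedom is found exactly for each $K$, with explicit embeddings that attain it. For every $p\ge5$ it is found, for each $K$, up to a factor depending only on $p$. Hexagonal crystals provide an example.

## 1 Introduction

Crystals, molecules and earthquake mechanisms have orientations that can be observed only modulo a finite group $K$ of rotations. The same ambiguity affects the principal axes of multivariate data, where the dimension $p$ is arbitrary.

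Arnold, Jupp & Schaeben (2017), referred to below as AJS, based inference on $SO(3)/K$ on equivariant embeddings in spaces of tensors. Their Proposition 1 concerns a statistic $S$ for testing uniformity. It asserts a chi-squared limit for the trivial, dihedral and polyhedral groups, and gives a combination of two chi-squared variables for the other cyclic groups. For cyclic and dihedral groups the tabulated degrees of freedom grow quadratically with the order of the group.

Most of those embeddings distort the metric. Hielscher & Lippert (2021) obtained isometric embeddings for the crystallographic groups, in spaces of dimension between 8 and 32. Garg et al. (2026) built isometric features from the invariant vectors of Wigner matrices.

There is also closely related work in geometry. DeTurck & Ziller (1992) embedded the homogeneous spherical space forms, which include $SO(3)/K$, isometrically and minimally in spheres; see also Toth & Ziller (1999). The isometry equations of §4.1, the use of two-term harmonics to solve them, and the three polyhedral embeddings come from that line of work. Symmetry groups of single spherical harmonics are described by Ihrig & Golubitsky (1984). For general $p$, equivariant embeddings exist by the Mostow–Palais theorem, on which see Wang et al. (2026), and isometric ones exist by a theorem of Moore (1976).

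Our purpose is to find the fewest degrees of freedom that the test can have, allowing all equivariant embeddings, with or without the requirement of isometry. Proposition 1 gives the exact answer for $p=3$. For the crystallographic groups, between 7 and 15 degrees of freedom give both isometry and a chi-squared limit. Proposition 2 extends the test to all dimensions and gives bounds of matching order whenever $p\ne4$. To our knowledge, neither the minima over all isometric embeddings nor Proposition 2 has been obtained before.

## 2 Ambiguous rotations and their embeddings

### 2.1 Symmetry groups

Let $K$ be a finite subgroup of $SO(p)$, where $p\ge3$. The *angle* of a rotation is the largest $\theta\in[0,\pi]$ such that $e^{i\theta}$ is one of its eigenvalues. Define $r(K)$ by letting $2\pi/r(K)$ be the least angle of a non-identity element of $K$. Put $r(K)=1$ if $K$ is trivial.

For $p=3$ the groups are, up to conjugacy, the cyclic groups $C_r$, the dihedral groups $D_r$, and the polyhedral groups $T$, $O$ and $Y$. The corresponding values of $r(K)$ are $r$, $r$, 3, 4 and 5. The only other proper closed subgroups of $SO(3)$ are $SO(2)$ and $O(2)$.

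### 2.2 Embeddings

Let $SO(p)$ act orthogonally on a finite-dimensional real inner-product space $E$, fixing no non-zero vector. By an *embedding* we mean a map
$$\mathbf t:SO(p)/K\to E,\qquad \mathbf t([\mathbf U])=\mathbf U\cdot v,$$
where $v$ has stabilizer exactly $K$ and the orbit of $v$ spans $E$. Every equivariant one-to-one map with mean zero under uniformity has this form, once $E$ is cut down to the span of the image. Put $\nu=\dim E$ and $\rho=\|v\|$.

Let $X_1,\dots,X_q$, with $q=p(p-1)/2$, be a basis of the skew-symmetric matrices that is orthonormal for a fixed multiple of the trace inner product. The metric induced by $\mathbf t$ is given by the matrix
$$\mathbf B(v)=\big(\langle X_i\cdot v,\,X_j\cdot v\rangle\big)_{i,j}.$$
We call $v$, or $\mathbf t$, *isometric* if $\mathbf B(v)$ is a positive multiple of $\mathbf I_q$. After rescaling, $\mathbf t$ then preserves lengths of curves.

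Isometry has a statistical meaning. Suppose that $[\mathbf U]$ has density proportional to $\exp\{\kappa\langle\mathbf t([\mathbf U]),\mathbf t([\mathbf M])\rangle\}$, as in §5 of AJS, and write $[\mathbf U]=[\mathbf M\exp\sum x_jX_j]$ near $[\mathbf M]$. By Laplace's method, $\kappa^{1/2}x$ tends to $N(0,\mathbf B(v)^{-1})$ as $\kappa\to\infty$. So concentrated errors are asymptotically spherical precisely when $\mathbf t$ is isometric.

We call $\mathbf t$ *balanced* if its variance matrix under uniformity is a multiple of the identity.

## 3 Tests of uniformity

### 3.1 The null distribution

For a random sample of size $n$, let $\bar{\mathbf t}$ be the mean of the embedded observations. The statistic of AJS is
$$S=(\nu/\rho^2)\,n\,\|\bar{\mathbf t}\|^2 .$$
The following lemma is a finite-dimensional form of a standard fact about Sobolev tests (Giné, 1975).

**Lemma 1.** *Under uniformity, $S$ has a chi-squared limit if and only if $\mathbf t$ is balanced, and the limit is then $\chi^2_\nu$. Every embedding can be replaced by one in the same space whose variance matrix is the identity.*

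*Proof.* Let $\mathbf V$ be the variance matrix. It is non-singular and has trace $\rho^2$. By the central limit theorem, $S$ tends to $\sum\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal and the $\lambda_j$ are the eigenvalues of $\nu\mathbf V/\rho^2$. The limit has mean $\nu$ and variance $2\sum\lambda_j^2\ge2\nu$, with equality only if every $\lambda_j=1$. This proves the first assertion. Since $\mathbf V$ commutes with the action, $\mathbf V^{-1/2}v$ has the same stabilizer as $v$, which proves the second. ∎

Multiplication by $\mathbf V^{-1/2}$ usually destroys isometry. The difficulty is to obtain both properties at once.

It matters that $\nu$ is the dimension of the span of the image. The tensor used by AJS for $T$ corresponds to the harmonic cubic $\sum_{i=1}^4(\mathbf u_i^{\mathrm T}\mathbf x)^3$, whose orbit spans 7 dimensions. With the value $\nu=10$ in Table 4 of their preprint, the limit of $S$ is therefore $(10/7)\chi^2_7$. Similarly, their tensor for $D_r$ with $r$ odd is harmonic and spans only $2r+1$ dimensions.

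### 3.2 The fewest degrees of freedom

Let $\nu_0(K)$, $\nu_1(K)$ and $\nu_2(K)$ be the least values of $\nu$ among, respectively, all embeddings, isometric embeddings, and embeddings that are both isometric and balanced. By Lemma 1, $\nu_0(K)$ is the fewest degrees of freedom in any chi-squared limit of $S$. Likewise $\nu_2(K)$ is the fewest that an isometric embedding can give.

**Proposition 1.** *For every finite subgroup $K$ of $SO(3)$ there is an isometric embedding for which, under uniformity, $S\to\chi^2_\nu$ in distribution as $n\to\infty$. The values of $\nu_0(K)$, $\nu_1(K)$ and $\nu_2(K)$ are those in Table 1.*

**Table 1.** Least dimensions for $p=3$.

| Group | $\nu_0$ | $\nu_1$ | $\nu_2$ |
|---|---|---|---|
| $C_1$ | 6 | 9 | 9 |
| $C_2$ | 7 | 8 | 11 |
| $C_3$ | 7 | 10 | 10 |
| $C_r$, $r\ge4$ even | $2r+3$ | $2r+3$ | $2r+3$ |
| $C_r$, $r\ge5$ odd | $2r+1$ | $2r+1$ | $2r+1$ |
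| $D_2$ | 5 | 10 | 10 |
| $D_3$ | 7 | 12 | 13 |
| $D_4$ | 9 | 14 | 14 |
| $D_5$ | 11 | 16 | 17 |
| $D_r$, $r\ge6$ even | $2r+1$ | $2r+1$ | $2r+1$ |
| $D_r$, $r\ge7$ odd | $2r+1$ | $2r+3$ | $2r+3$ |
| $T$ | 7 | 7 | 7 |
| $O$ | 9 | 9 | 9 |
| $Y$ | 13 | 13 | 13 |

In higher dimensions there is no usable list of groups, but the answer is still governed by $r(K)$. Put
$$\mu=p-2\quad(p\ne6),\qquad\qquad\mu=3\quad(p=6).$$

**Proposition 2.** *For every $p\ge3$ and every finite subgroup $K$ of $SO(p)$ there is an isometric embedding for which $S\to\chi^2_\nu$ under uniformity. There are positive constants $c(p)$ and $C(p)$ such that, for all $K$,*

*(i) if $p\ne4$ then*
$$c(p)\,r(K)^{\mu}\le\nu_0(K)\le\nu_1(K)\le\nu_2(K)\le C(p)\,r(K)^{\mu};$$

*(ii) if $p=4$ then $c(4)\,r(K)\le\nu_0(K)\le\nu_2(K)\le C(4)\,r(K)^2$, and neither exponent can be improved.*

Thus, for $p\neq4$, requiring isometry and a chi-squared limit costs only a bounded factor in dimension. The bounds do not involve $|K|$, which can be as large as $r(K)^{\lfloor p/2\rfloor}$. We do not determine the best constants.

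Propositions 1 and 2 are proved in §4 and §5, respectively.

## 4 Rotations of three-dimensional space

### 4.1 Spherical harmonics

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, with the $L^2$ norm of the uniform distribution on the sphere. Decompose $E$ into irreducible parts, and apply a singular value decomposition to the components of $v$ of each degree. This puts any embedding in the form
$$v=(f_1,\dots,f_k),\qquad 0\ne f_j\in H_{\ell_j},\qquad \ell_j\ge1,$$
with components of equal degree orthogonal. By Schur orthogonality, the variance matrix is block diagonal with blocks $\|f_j\|^2(2\ell_j+1)^{-1}\mathbf I$. Hence $\nu=\sum(2\ell_j+1)$, and the embedding is balanced if and only if $\|f_j\|^2$ is proportional to $2\ell_j+1$.

Write $f\in H_\ell$ as $\sum_m a_mY_\ell^m$ in the standard orthonormal complex basis, so that $a_{-m}=(-1)^m\bar a_m$. Put $b_m=\{\ell(\ell+1)-m(m+1)\}^{1/2}$. The angular momentum operators satisfy $J_3Y_\ell^m=mY_\ell^m$ and $(J_1+iJ_2)Y_\ell^m=b_mY_\ell^{m+1}$. The entries of $\mathbf B(f)$ therefore satisfy
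$$
\begin{aligned}
I_0&:=3B_{33}-\operatorname{tr}\mathbf B=\sum_m\{3m^2-\ell(\ell+1)\}|a_m|^2,\\
I_1&:=2(B_{13}+iB_{23})=\sum_m(2m+1)\,b_m\,a_m\bar a_{m+1},\\
I_2&:=B_{11}-B_{22}+2iB_{12}=\sum_m b_mb_{m+1}\,a_m\bar a_{m+2}.
\end{aligned}
$$
These quantities add over the components of $v$, and $v$ is isometric if and only if $I_0=I_1=I_2=0$.

Take the polar axis as the main axis of $C_r$ and $D_r$. Invariance under $C_r$ means that only orders $m$ divisible by $r$ occur. For $r\ge3$ it implies that $I_1=I_2=0$.

Let $c_{\ell,m}$ and $s_{\ell,m}$ be the normalized real and imaginary parts of $Y_\ell^m$. The half-turn about the first coordinate axis multiplies them by $(-1)^{\ell+m}$ and $(-1)^{\ell+m+1}$, respectively. Every rotation that reverses the polar axis multiplies $c_{\ell,0}$ by $(-1)^\ell$. For $3\le r\le\ell$ and $\ell(\ell+1)<3r^2$, the vector
$$w_{\ell,r}=\{3r^2-\ell(\ell+1)\}^{1/2}c_{\ell,0}+\{\ell(\ell+1)\}^{1/2}c_{\ell,r}$$
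is isometric.

Suppose that $r\ge3$, $\ell<2r$, and $f\in H_\ell$ is isometric and $C_r$-invariant. Then only the orders $0$ and $\pm r$ occur, and $I_0=0$ has two consequences.

(A) If $\ell(\ell+1)<3r^2$ then $f$ is a multiple of a rotation of $w_{\ell,r}$.

(B) If $f$ is $D_r$-invariant and $\ell$ is odd then $a_0=0$, and so $3r^2=\ell(\ell+1)$.

We use the classical list of harmonic invariants of the polyhedral groups. Counted with multiplicity, their degrees between 1 and 8 are $3,4,6,6,7,8$ for $T$; $4,6,8$ for $O$; and $6$ for $Y$. These groups act irreducibly on $\mathbb R^3$, and $\mathbf B(f)$ commutes with the stabilizer of $f$, so their non-zero invariants are isometric. By (A), the stabilizers are
$$T\ \text{ for }w_{3,3},\qquad O\ \text{ for }w_{4,3},\,w_{4,4},\,w_{6,4},\qquad Y\ \text{ for }w_{6,5}.\tag{1}$$
This extra symmetry is the main reason for the exceptional rows of Table 1.

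The next lemma is known in other forms; for degree 4 see Olive et al. (2022). We give a short direct proof.

**Lemma 2.** *There is no isometric vector in $H_1$ or $H_2$. Isometric vectors in $H_3$ have tetrahedral stabilizer, and those in $H_4$ have octahedral stabilizer.*

*Proof.* Let $f$ be isometric, and rotate it so that $|f|$ is greatest at the pole. Then $a_{\pm1}=0$ and $0<\|f\|^2\le(2\ell+1)a_0^2$.

If $\ell\le3$ then $I_2=0$ gives $a_2=0$. For $\ell\le2$ this makes $I_0<0$. For $\ell=3$ it makes $f$ invariant under $C_3$, so that (A) and (1) apply.

If $\ell=4$ then
$$I_2=2\big(\sqrt{360}\,a_0\bar a_2+\sqrt{112}\,a_2\bar a_4\big),\qquad I_0=-20a_0^2-16|a_2|^2+14|a_3|^2+56|a_4|^2 .$$
If $a_2\neq0$, these equations give $56|a_4|^2=180a_0^2$ and then $|a_2|^2\ge10a_0^2$. This contradicts $\|f\|^2\le9a_0^2$. So $a_2=0$, and $I_1=0$ gives $a_3\bar a_4=0$. Thus $f$ is invariant under $C_3$ or $C_4$, and (A) and (1) apply again. ∎

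### 4.2 Embeddings that attain the bounds

The required vectors are listed in Table 2. Groups are identified up to conjugacy, and $\varepsilon$ is small and positive.

**Table 2.** Vectors $v$ attaining the dimensions in Table 1. A blank means that the nearest entry to its left serves.

| Group | $\nu_2$ | $\nu_1$ | $\nu_0$ |
|---|---|---|---|
| $C_1$ | $(c_{1,1},s_{1,1},c_{1,0})$ | | $(c_{1,1},s_{1,1})$ |
| $C_2$ | $3c_{5,0}+\sqrt{20}\,c_{5,2}-\sqrt{35}\,c_{5,4}$ | $(\sqrt3\,c_{1,0},\,c_{2,2})$ | $c_{3,0}+\varepsilon c_{3,2}$ |
| $C_3$ | $(3c_{1,0},\ \sqrt{11}\,c_{3,0}+\sqrt{10}\,c_{3,3})$ | | $c_{3,0}+\varepsilon c_{3,3}$ |
| $C_r$, $r\ge4$ even | $w_{r+1,r}$ | | |
| $C_r$, $r\ge5$ odd | $w_{r,r}$ | | |
| $D_2$ | $(c_{2,0},c_{2,2})$ | | $c_{2,2}$ |
| $D_3$ | $\sqrt{22}\,s_{6,3}+\sqrt5\,c_{6,6}$ | $(\sqrt5\,c_{2,0},\sqrt2\,c_{3,3})$ | $c_{3,3}$ |
| $D_4$ | $(\sqrt{40}\,c_{2,0},\ \sqrt{37}\,c_{4,0}+\sqrt{35}\,c_{4,4})$ | | $c_{4,4}$ |
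| $D_5$ | $w_{8,5}$ | $(\sqrt{15}\,c_{2,0},\sqrt2\,c_{5,5})$ | $c_{5,5}$ |
| $D_r$, $r\ge6$ even | $w_{r,r}$ | | |
| $D_r$, $r\ge7$ odd | $w_{r+1,r}$ | | $c_{r,r}$ |
| $T$, $O$, $Y$ | $w_{3,3}$, $w_{4,4}$, $w_{6,5}$ | | |

The vectors under $\nu_2$ satisfy the criterion for balance in §4.1. Substitution shows that $I_0=I_1=I_2=0$ for the vectors under $\nu_2$ and $\nu_1$. The only one for which $I_1$ or $I_2$ contains non-zero terms is the vector of degree 5 for $C_2$, where
$$I_0=-270-360+630=0,\qquad I_2=2\sqrt{10}\,\big(3\sqrt{840}-\sqrt{216\cdot35}\big)=0 .$$

It remains to identify the stabilizer $L$ of each vector. The last row follows from (1). In every other row, the transformation rules of §4.1 show that the elements of $L$ which preserve the polar axis form the stated group. So it is enough to show that all of $L$ preserves this axis.

This is clear when some component of $v$ is a multiple of $c_{1,0}$ or $c_{2,0}$, and also for $(c_{1,1},s_{1,1})$. The polynomial $c_{r,r}\propto\operatorname{Re}(x_1+ix_2)^r$ is invariant under translations along the polar axis and along no other line. For $c_{3,0}+\varepsilon c_{3,r}$, the matrix $\mathbf B$ is close to $\operatorname{diag}(6,6,0)$, so the polar axis is the eigenspace of its least eigenvalue. Three cases are left.

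*The vectors $w_{\ell,r}$.* If $L$ contains $C_r$ with $r\ge3$ and moves its axis then $L$ is polyhedral. The subgroup preserving that axis is then $C_3$, $D_3$, $D_4$ or $D_5$, and the last occurs only in $Y$. Among the vectors in question this could happen only for $w_{8,5}$, and $Y$ has no invariant of degree 8.

*The vector of degree 6 for $D_3$.* We must exclude $O$ and $Y$. Let $P_6$ be the Legendre polynomial, and consider the invariant $\sum P_6(\mathbf u^{\mathrm T}\mathbf x)$, summed over the threefold axes $\pm\mathbf u$ of the group. Its values on such an axis, for $O$ and $Y$ respectively, are
$$1+3P_6(1/3)=\frac{128}{81},\qquad 1+3P_6(\sqrt5/3)+6P_6(1/3)=\frac{110}{81}.$$
The invariant of degree 6 is unique up to scale, so it cannot vanish on a threefold axis. Our vector vanishes at the pole.

*The vector of degree 5 for $C_2$.* Here $L$ is finite because $\mathbf B$ is non-singular. It is not polyhedral because the degree is 5. By (B), it is not $D_r$ with $r\ge3$. So $L$ is cyclic or $D_2$, and it preserves the axis of each of its half-turns.

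### 4.3 Lower bounds

If $K$ contains $C_r$ then some component of $v$ has degree at least $r$, since otherwise $v$ is fixed by $SO(2)$. Thus $\nu\ge2r+1$. For $Y$ the list of invariants gives $\nu\ge13$. If $K=C_r$ with $r$ even and $\nu<2r+3$ then $E=H_r$. In that case $v$ is a rotation of a combination of $c_{r,0}$ and $c_{r,r}$, and so has dihedral symmetry. Finally, every vector in $H_1$ or $H_2$ is fixed by a half-turn, so $\nu_0(C_1)\ge6$.

This establishes the column $\nu_0$, and with it every row whose entries are equal. For the remaining rows, suppose that $v$ is isometric.

*The group $C_1$.* If $\nu\le8$, Lemma 2 leaves only $H_1\oplus H_1$ and $H_1\oplus H_2$. In the first, $\mathbf B$ has eigenvalues $\|f_1\|^2$, $\|f_2\|^2$ and their sum, which are not all equal. In the second, regard $f_1$ as a vector $\mathbf u$ in $\mathbb R^3$. Then $\mathbf B(f_1)=\|\mathbf u\|^2\mathbf I_3-\mathbf u\mathbf u^{\mathrm T}$, so $\mathbf B(f_2)-\mathbf u\mathbf u^{\mathrm T}$ is scalar. The quadratic form $f_2$ is fixed by the half-turns about three orthogonal axes. These must preserve the line through $\mathbf u$, which is therefore one of the axes. The half-turn about it fixes $v$. Hence $\nu_1\ge9$.

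*The group $C_3$.* If $\nu\le9$ then $E$ is $H_3$ or $H_4$, contrary to Lemma 2.

*The group $C_2$.* Lemma 2 gives $\nu_1\ge8$. Suppose that $v$ is also balanced and that $\nu\le10$. The invariants in $H_1$ form a line, so at most one component has degree 1. By Lemma 2 there are three possibilities.

- In $H_1\oplus H_3$ only the orders $0$ and $\pm2$ occur, so $I_0<0$.
- In $H_1\oplus H_2$, scale so that $\|f_1\|^2=3$ and $\|f_2\|^2=5$. Then $I_0=0$ forces $f_2$ to have $a_0^2=2$. So $a_0a_2\ne0$, and $I_2\ne0$.
- In $H_2\oplus H_2$ the components are orthogonal and have equal norms. Rotating the pair within its span gives an equivalent embedding, so we may assume that $f_2$ has no term of order 0. Then $I_0=0$ forces $f_1\propto c_{2,0}$, and the stabilizer is $D_2$.

Hence $\nu_2\ge11$.

*The groups $D_r$.* No component has degree 1. If there are several components then $\nu\ge2r+6$, with equality only for $H_2\oplus H_r$. If $\nu<2r+6$ then $E=H_\ell$ with $r\le\ell\le r+2$.

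For $r=2$ the latter case is excluded by Lemma 2. For $r=3,4,5$, odd $\ell$ is excluded by (B). Even $\ell$ gives $(\ell,r)=(4,3)$, $(4,4)$, $(6,4)$ or $(6,5)$, all excluded by (A) and (1). So $\nu_1\ge2r+6$ for $2\le r\le5$.

For $r=3,5$, a balanced invariant vector in $H_2\oplus H_r$ has $I_0$ proportional to $-30+r(4r^2-1)$, which is not zero. So $\nu_2\ge2r+7$. For odd $r\ge7$, (B) excludes $E=H_r$, so $\nu_1\ge2r+3$.

This completes the proof of Proposition 1. ∎

## 5 Rotations in arbitrary dimension

Write $r=r(K)$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$.

### 5.1 The lower bound

We may assume that $K$ is non-trivial. Choose $k\in K$ with angle $2\pi/r$, and write $k=\exp X$ with $\|X\|\lesssim1/r$. Then $k\cdot v=v$, whereas $X\cdot v\ne0$ because $K$ is finite. So $X$ has an eigenvalue in $2\pi i\mathbb Z\setminus\{0\}$ on $E\otimes\mathbb C$. Hence some irreducible constituent has a highest weight $\lambda$ with $\|\lambda\|\gtrsim r$, and $\langle\lambda,\alpha\rangle\gtrsim r$ for some simple root $\alpha$.

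In Weyl's dimension formula every factor is at least 1, and each positive root involving $\alpha$ gives a factor $\gtrsim r$. The number of such roots is the complex dimension of a Grassmannian of isotropic $j$-planes in $\mathbb C^p$. This equals
$$j(p-j)-j(j+1)/2$$
for some $j$ with $1\le j\le\lfloor p/2\rfloor$. The expression is concave in $j$, so its minimum is at an endpoint. The minimum is 1 for $p=4$, 3 for $p=6$, and $p-2$ otherwise. This proves the lower bounds in Proposition 2.

The upper bound is obtained in two stages. We first find a balanced embedding by polynomials of degree $\lesssim r$. We then adjoin one component, of degree larger by a bounded factor, which corrects the metric exactly and preserves balance.

### 5.2 Polynomials on a cone

We work with a group $G\subset SU(s)$ and a cone $\mathcal C\subset\mathbb C^s$, chosen as follows.

(a) If $p\ne6$, take $G=SO(p)$, $s=p$ and $\mathcal C=\{z:z^{\mathrm T}z=0\}$.

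(b) If $p=6$, take $G=SU(4)$, $s=4$ and $\mathcal C=\mathbb C^4$. Since $SO(6)=SU(4)/\{\pm\mathbf I\}$, we replace $K$ by its preimage, leaving $r$ unchanged. The span of the orbit of any $K$-invariant vector is then a representation of $SO(6)$.

In both cases, each non-identity element of $K$ has an eigenvalue $e^{i\theta}$ with $\pi/r\le|\theta|\le\pi$. In (b) this is because the eigenvalues of its image in $SO(6)$ are products of two of its own eigenvalues.

The cone is irreducible and spans $\mathbb C^s$, and $G$ is transitive on the set $\Omega$ of its unit vectors. Integrals are taken with respect to the invariant probability measure on $\Omega$. Let $R_\ell\subset L^2(\Omega)$ consist of the restrictions of the homogeneous complex polynomials of degree $\ell\ge1$. By transitivity,
$$|f(z)|^2\le(\dim R_\ell)\,\|f\|^2\qquad(f\in R_\ell,\ z\in\Omega).\tag{2}$$

In (a), let $E_\ell$ consist of the restrictions of the real harmonic polynomials of degree $\ell$, so that $R_\ell=E_\ell\oplus iE_\ell$. In (b), let $E_\ell$ be $R_\ell$ regarded as a real space. We use the real part of the $L^2$ inner product. The $E_\ell$ are non-trivial, pairwise inequivalent, irreducible real representations, and $\dim E_\ell\asymp\ell^\mu$.

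Give the Lie algebra of $G$ the inner product $\frac12\operatorname{tr}(X^*X')$ in (a) and $\frac34\operatorname{tr}(X^*X')$ in (b). The usual Casimir eigenvalues give
$$\operatorname{tr}\mathbf B(f)=\ell(\ell+c_0)\|f\|^2\qquad(f\in R_\ell),\tag{3}$$
with $c_0=p-2$ in (a) and $c_0=4$ in (b).

For $z\in\Omega$ define a unit vector $\xi(z)$ in the Lie algebra. In (a), $z=(\mathbf a+i\mathbf b)/\sqrt2$ with $\mathbf a,\mathbf b$ orthonormal, and we put $\xi(z)=\mathbf a\mathbf b^{\mathrm T}-\mathbf b\mathbf a^{\mathrm T}$. In (b), put $\xi(z)=i(4zz^*-\mathbf I)/3$. In both cases $\xi$ is equivariant, $\xi(e^{it}z)=\xi(z)$ and $\xi(z)z=iz$.

Let $\xi_1,\dots,\xi_q$ be the coordinates of $\xi$. Put
$$h(z)=\big(\xi_i(z)\xi_j(z)\big)_{i,j}-q^{-1}\mathbf I_q ,$$
so that $\|h\|\le1$ in the Frobenius norm. Let $\mathcal W$ be the span of $h(\Omega)$. Write $\Gamma(v)$ for the traceless part of $\mathbf B(v)$, so that isometry means $\Gamma(v)=0$.

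**Lemma 3.** *If $f\in E_\ell$ then $\Gamma(f)\in\mathcal W$ and*
$$\ell^{-2}\,\Gamma(f)=\int h\,|f|^2+O(\ell^{-1/2})\|f\|^2.\tag{4}$$

*Proof.* Euler's identity gives $\sum_j\xi_j(z)(X_j\cdot f)(z)=-i\ell f(z)$. Together with (3) this yields
$$\sum_j\|X_j\cdot f+i\ell\xi_jf\|^2=c_0\ell\|f\|^2,$$
and (4) follows from the Cauchy–Schwarz inequality.

For the first assertion, we show that the quadratic form $X\mapsto\|X\cdot f\|^2$ lies in the span of $\langle X,X\rangle$ and the forms $\langle X,\xi(z)\rangle^2$.

In (a), Schur's lemma shows that $\|X\cdot f\|^2$ is a fixed multiple of the integral of $\{\nabla f(\mathbf x)^{\mathrm T}X\mathbf x\}^2$ over the real unit sphere. For each $\mathbf x$, the integrand is a multiple of some $\langle X,\xi(z)\rangle^2$.

In (b), $|z^*Xz|^2=\langle X,\xi(z)\rangle^2$. For $w\in\Omega$ and $f_w(z)=(w^*z)^\ell$ we have
$$\frac{\|X\cdot f_w\|^2}{\|f_w\|^2}=\ell\|Xw\|^2+\ell(\ell-1)|w^*Xw|^2 ,$$
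while the sixth moments of the uniform distribution on $\Omega$ give
$$120\int|w^*z|^2|z^*Xz|^2\,dz=\operatorname{tr}(X^*X)+2\|Xw\|^2 .$$
So $\Gamma(f_w)\in\mathcal W$. If $\mathbf D$ is a symmetric matrix orthogonal to $\mathcal W$, then $f\mapsto\operatorname{tr}\{\mathbf D\Gamma(f)\}$ is a Hermitian form that vanishes at $f_w$ for all $w\in\mathbb C^4$. Comparing coefficients of the monomials in $w$ and $\bar w$ shows that it is zero. ∎

Let $\Pi$ be the orthogonal projection of $\mathcal W$ given by averaging the adjoint action over $K$. Put $h_K=\Pi h$ and $\mathcal W_K=\Pi\mathcal W$. The function $h_K$ is $K$-invariant. If $f$ is $K$-invariant then $\Gamma(f)\in\mathcal W_K$, and $h$ may be replaced by $h_K$ in (4).

### 5.3 Invariants of low degree

By Jordan's theorem, $K$ has an abelian subgroup $A$ of index $J\le J_0$, where $J_0$ depends only on $s$. Let its right cosets be $Ak_1,\dots,Ak_J$, with $k_1=\mathbf I$. Choose unitary coordinates $\zeta_1,\dots,\zeta_s$ in which $A$ is diagonal, and put
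$$\Lambda=\{\alpha\in\mathbb Z^s:\zeta^\alpha\text{ is }A\text{-invariant}\}.$$
This lattice is a standard tool in invariant theory. For its use with the geometry of numbers, see Blum-Smith et al. (2026).

By duality, $A$ is exactly the set of diagonal matrices that fix $\zeta^\alpha$ for all $\alpha\in\Lambda$. The dual lattice is
$$\Lambda^*=\{y\in\mathbb R^s:\operatorname{diag}(e^{2\pi iy_j})\in A\},$$
and its non-zero vectors have length at least $1/(2r)$. The transference theorem of Banaszczyk (1993) states that the covering radius of a lattice in $\mathbb R^s$, multiplied by the least length of a non-zero dual vector, is at most $s/2$. Therefore
$$\text{every point of }\mathbb R^s\text{ lies within distance }sr\text{ of }\Lambda.\tag{5}$$

**Lemma 4.** *There is a vector $v'$ with stabilizer $K$ whose orbit has variance matrix $\mathbf I$ in a space $E'$. Here $E'$ is an orthogonal sum of $O(1)$ copies of spaces $E_j$ with $1\le j\lesssim r$. Moreover $\Gamma(v')\in\mathcal W_K$ and $\|\Gamma(v')\|\lesssim r^{\mu+2}$.*

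*Proof.* Apply (5) to the coordinate vectors multiplied by $2s^2r$. This gives $s$ independent vectors in $\Lambda$ of length $\lesssim r$, and hence a basis of $\Lambda$ with lengths $\lesssim r$ (Cassels, 1959, Ch. V, Lemma 8). Using (5) again, choose $\alpha_0\in\Lambda$ of length $\lesssim r$ with every coordinate larger than these lengths. Add $\alpha_0$ to each basis vector. We obtain generators $\alpha_0,\dots,\alpha_s$ of $\Lambda$ whose coordinates are positive and $\lesssim r$.

Put $\phi_i=\zeta^{\alpha_i}$ and, with indeterminates $x,y_0,\dots,y_s$, define
$$\Phi_z=\prod_{j=1}^J\Big\{x-\sum_{i=0}^sy_i\,\phi_i(k_jz)\Big\}.$$
The coefficients of $\Phi_z$, other than that of $x^J$, are $O(1)$ homogeneous $K$-invariant polynomials in $z$ of positive degree $\lesssim r$. Let $v''$ be the list of their restrictions to $\mathcal C$.

Suppose that $g\in G$ fixes $v''$. Then $\Phi_{gz}=\Phi_z$ for $z\in\mathcal C$. By unique factorization, for each such $z$ there is a $j$ with $\phi_i(gz)=\phi_i(k_jz)$ for all $i$. If no coordinate of $gz$ vanishes, it follows that $gz\in Ak_jz$. So a dense subset of $\mathcal C$, and hence all of $\mathcal C$, lies in the union of the subspaces $\ker(g-k)$ with $k\in K$. Since $\mathcal C$ is irreducible and spans $\mathbb C^s$, we conclude that $g\in K$.

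Let $E'$ be the span of the orbit of $v''$, and obtain $v'$ from $v''$ by Lemma 1. Then $\|v'\|^2=\dim E'\lesssim r^\mu$. Since $\Gamma$ adds over components, the last assertions follow from Lemma 3 and (3). ∎

### 5.4 Concentrated invariants

We next construct invariants whose mass lies where $h_K$ is close to a prescribed value. They are invariant analogues of the peak sections of complex geometry (Tian, 1990). The essential point is that their degree can be $\lesssim r$, uniformly in $K$.

**Lemma 5.** *Put $Q=s\,J_0!$. For each $\eta\in(0,1)$ there is an $M=M(p,\eta)$ with the following property. If $\ell\ge Mr$ is a multiple of $Q$ and $y\in h_K(\Omega)$, then some $K$-invariant $f\in E_\ell$ satisfies*
$$\|f\|=1,\qquad\int\|h_K-y\|^2|f|^2\le\eta^2.\tag{6}$$

*Proof.* Let $y=h_K(w_0)$. There is a point $w\in\Omega$ with $\|h(w)-h(w_0)\|<\eta/4$ and $\min_i|\zeta_i(w)|\ge c$, where $c=c(p,\eta)\in(0,1)$. Indeed, a non-zero linear form cannot vanish on an open subset of $\Omega$. So the supremum of $\min_i|\zeta_i(w)|$ over such $w$ is positive. It is also lower semicontinuous on the compact set of pairs consisting of $w_0$ and a unitary coordinate system, and so it is bounded away from zero.

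Choose $\tau=\tau(p,\eta)\in(0,1)$ such that $|w^*z|>\tau$ implies $\|h(z)-h(w)\|<\eta/4$. The set
$$Z=\{z\in\Omega:\|h_K(z)-y\|\ge\eta/2\}$$
is $K$-invariant, and $|w^*z|\le\tau$ on $Z$. Put $d=\lceil2s^2r\rceil$ and write $\ell=Q(N+d)$. By increasing $M$ we can make $N/d$ as large as we wish.

*Invariance under $A$.* Split $(w^*z)^N$ according to the characters of $A$. There are at most $(N+1)^s$ non-zero parts, so one of them, say $P$, has $|P(w)|\ge(N+1)^{-s}$. Since $P$ is an average over $A$ with weights of modulus 1, we have $|P|\le\tau^N$ on $Z$.

The exponents in $P$ lie in a single coset $\beta+\Lambda$. By (5), the coset $-\beta+\Lambda$ contains a vector $\alpha$ with coordinates in $[0,2sr]$. Its coordinate sum $|\alpha|$ is at most $d$. Both $P\zeta^\alpha$ and $\zeta_1\cdots\zeta_s$ are $A$-invariant, the latter because $A\subset SU(s)$. Hence
$$F=(P\zeta^\alpha)^s(\zeta_1\cdots\zeta_s)^{d-|\alpha|}$$
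is an $A$-invariant polynomial of degree $s(N+d)$. It satisfies
$$|F(w)|\ge(N+1)^{-s^2}c^{sd},\qquad|F|\le\tau^{sN}\ \text{ on }Z.$$

*Invariance under $K$.* Let $e_j(z)$ be the $j$th elementary symmetric function of $F(k_1z),\dots,F(k_Jz)$. It is $K$-invariant, and $|e_j|^{1/j}\le J\tau^{sN}$ on $Z$. The usual bound for the roots of a monic polynomial gives
$$|F(w)|\le2\max_{1\le j\le J}|e_j(w)|^{1/j}.$$
Take a $j$ attaining this maximum, and put $f=e_j^{\,J_0!/j}$. Then $f\in R_\ell$, and (2) gives
$$\|f\|^{-2}\int_Z|f|^2\le(\dim R_\ell)\big\{2J\,\tau^{sN}(N+1)^{s^2}c^{-sd}\big\}^{2J_0!}.$$

For large $M$ we have $c^{-d}\le\tau^{-N/2}$ and $\ell\le2QN$. The right side is then at most $\tau^N$ times a polynomial in $N$ that depends only on $p$. For still larger $M$ it is at most $\eta^2/8$. Since $\|h_K-y\|\le2$, the normalized $f$ satisfies (6).

In case (b) this finishes the proof. In case (a), write $f=f_1+if_2$ with $f_1,f_2\in E_\ell$, both $K$-invariant. Complex conjugation of $z$ preserves $h_K$ and the measure, and
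$$|f(z)|^2+|f(\bar z)|^2=2|f_1(z)|^2+2|f_2(z)|^2 .$$
So at least one of $f_1$ and $f_2$ is non-zero and satisfies (6) after normalization. ∎

### 5.5 Correcting the metric

The adjoint actions of $O(p)$ in (a) and of $SU(4)$ in (b) are irreducible, so $\int h=0$. The measure has full support, and therefore the convex hull of $h(\Omega)$ contains a ball about $0$ in $\mathcal W$, of some radius $2\gamma$ with $\gamma=\gamma(p)>0$. Applying $\Pi$ shows that the convex hull of $h_K(\Omega)$ contains the ball of radius $2\gamma$ in $\mathcal W_K$.

Let $y_1,\dots,y_u$ be a maximal subset of $h_K(\Omega)$ with mutual distances at least $\gamma$. Then $u=O(1)$. Comparison of support functions shows that the convex hull of the $y_j$ contains the closed ball $\mathcal B$ of radius $\gamma$ about $0$ in $\mathcal W_K$. Triangulating this hull gives continuous functions $\sigma_j\ge0$ on $\mathcal B$ with
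$$\sum_j\sigma_j(y)=1,\qquad\sum_j\sigma_j(y)\,y_j=y.$$

Take $f_j\in E_\ell$ from Lemma 5 with $y=y_j$. By (6), $\int h_K|f_j|^2$ is within $\eta$ of $y_j$. For $i\ne j$,
$$\gamma\int|f_i||f_j|\le\int\big(\|h_K-y_i\|+\|h_K-y_j\|\big)|f_i||f_j|\le2\eta .$$
Hence the $K$-invariant vector $f^y=\sum_j\sigma_j(y)^{1/2}f_j$ satisfies
$$\|f^y\|^2=1+O(\eta),\qquad\int h_K|f^y|^2=y+O(\eta).$$

With $v'$ as in Lemma 4, define a continuous map $\Psi:\mathcal B\to\mathcal W_K$ by
$$\Psi(y)=\ell^{-2}\Big\{\Gamma(f^y)+\frac{\|f^y\|^2}{\dim E_\ell}\,\Gamma(v')\Big\}.$$
By Lemmas 3 and 4,
$$\|\Psi(y)-y\|\lesssim\eta+\ell^{-1/2}+(r/\ell)^{\mu+2}.$$
First fix $\eta$ small, depending only on $p$. Then choose a multiple $\ell$ of $Q$ with $\ell\lesssim r$, so large that Lemma 5 applies and $\ell$ exceeds every degree in $E'$. These choices can be made so that $f^y\ne0$ and $\|\Psi(y)-y\|\le\gamma$ throughout $\mathcal B$. Brouwer's theorem, applied to $y\mapsto y-\Psi(y)$, gives a $y$ with $\Psi(y)=0$.

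Put
$$v=\Big((\dim E_\ell)^{1/2}\,f^y/\|f^y\|,\ v'\Big)\in E_\ell\oplus E'.$$
Then $v$ has stabilizer $K$, and $\Gamma(v)=0$. The space $E_\ell$ is irreducible and does not occur in $E'$. By Schur's lemma, the first component of the embedding has variance matrix $\mathbf I$ and is uncorrelated with the second. So the embedding is isometric and balanced, with
$$\nu=\dim E_\ell+\dim E'\lesssim r^\mu.$$
Together with Lemma 1 and §5.1, this proves all of Proposition 2 except the last assertion of (ii).

### 5.6 Four dimensions

We use $SO(4)/\{\pm\mathbf I\}=SO(3)\times SO(3)$.

Let $K$ be the preimage of $C_j\times C_j$, with $j\ge4$. Then $r(K)\ge j$. Using the vector of Table 2 on each factor gives $\nu_2(K)\le4j+6$. So the exponent 1 cannot be raised.

Now let $F_j$ denote the Fibonacci numbers. Non-zero integer solutions of $a+F_{j-1}b\equiv0\pmod{F_j}$ satisfy
$$\max(1,|a|)\max(1,|b|)\ge F_{j-2}\tag{7}$$
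(Zaremba, 1966). Let $K$ be the preimage of the cyclic group generated by the pair of rotations through $2\pi/F_j$ and $2\pi F_{j-1}/F_j$. The signed angles of any element of that cyclic group are $(2\pi/F_j)(b,-a)$ for some solution $(a,b)$. So (7) gives $r(K)\lesssim F_j^{1/2}$.

A vector with stabilizer $K$ is not fixed by the maximal torus. It therefore involves a non-zero weight $(a,b)$ that solves the congruence. An irreducible representation with this weight has dimension at least $(2|a|+1)(2|b|+1)$. Hence $\nu_0(K)\ge F_{j-2}\gtrsim r(K)^2$. As $F_{j-2}\to\infty$, the exponent 2 cannot be lowered. ∎

## 6 Example

Hexagonal crystals have $K=D_6$, for which AJS tabulate 28 degrees of freedom. Table 2 gives instead, after rescaling, $v=\sqrt{11}\,c_{6,0}+\sqrt7\,c_{6,6}$, with $\rho^2=18$ and $\nu=13$. Thus
$$S=\frac{13}{18n}\sum_{i=1}^n\sum_{j=1}^n\psi(\mathbf U_i^{\mathrm T}\mathbf U_j),\qquad\psi(\mathbf R)=\langle v,\mathbf R\cdot v\rangle.$$
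If $\mathbf R$ has $zyz$ Euler angles $(\alpha,\beta,\gamma)$, the standard expressions for Wigner matrices give
$$
\begin{aligned}
\psi(\mathbf R)={}&11P_6(\cos\beta)+\frac{77\sqrt6}{32}\sin^6\!\beta\,(\cos6\alpha+\cos6\gamma)\\
&+7\cos^{12}(\beta/2)\cos6(\alpha+\gamma)+7\sin^{12}(\beta/2)\cos6(\alpha-\gamma).
\end{aligned}
$$
The embedding is isometric, $S$ is asymptotically $\chi^2_{13}$ under uniformity, and no embedding gives fewer degrees of freedom. As with the test of AJS, consistency holds against those alternatives under which $\mathbf t$ has non-zero mean.
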